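# WHEN DOES ZOOMING NEED MEMORY? LIPSCHITZ BANDITS BEYOND DOUBLING SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On the cube, Lipschitz bandits of zooming dimension $z$ admit regret $\widetilde O(T^{\frac{z+1}{z+2}})$ with $O(\log T)$ bits of memory. We ask whether this persists on arm spaces that have finite covering dimension but are not doubling. The answer depends on a constant that is usually chosen for convenience: the ratio $\kappa$ between the gap and the packing scale in the definition of the zooming dimension. Every $\kappa>1$ gives the same regret rate. For $\kappa>4$, we attain this rate with $O(\log T)$ bits on every such metric space. For $\kappa\le1.3$, we construct a compact metric space on which $\widetilde\Theta(T^{\frac z{z+2}})$ bits are necessary and sufficient, even for fully adaptive algorithms. We also settle the two relaxations under which the Zooming algorithm is known to work: dropping the triangle inequality, and imposing the Lipschitz condition only at the optimum. For $\kappa>4$, either one alone permits logarithmic memory, while the two together force $\widetilde\Theta(T^{\frac z{z+2}})$ bits.

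## 1 INTRODUCTION

A Lipschitz bandit algorithm chooses repeatedly from a large set of arms, knowing that nearby arms have similar mean rewards. The Zooming algorithm (Kleinberg et al., 2008; 2019) refines its discretization only where rewards are high. Its regret is therefore governed by the zooming dimension $z$, which measures the size of the near-optimal region. It works on any metric space, but it keeps a record for every arm that it has tried.

Zhu & Huang (2025) showed that these records are unnecessary on $[0,1]^d$. Their algorithm Log-Li traverses the tree of dyadic cubes again and again, and reaches the zooming rate with $O(\log T)$ bits. They note that the method extends to doubling spaces, where each cell has boundedly many children. Zooming itself needs no such assumption, so we ask:

*Can the memory of the Zooming algorithm always be discarded, or are there arm spaces that require it?*

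We show that some spaces require essentially all of it. Outside doubling spaces, a fine region can be reached through many different coarse regions. Zooming searches it once, because it remembers the earlier visit. A forgetful algorithm can avoid repetition by fixing one route to each region in advance, but this route may pass through worse arms. If the definition of the zooming dimension has enough slack, we show that the detour is affordable. Otherwise, we show that no algorithm with small memory can avoid the repetition.

### 1.1 Problem Definitions and Preliminaries

An arm space is a set $\mathcal A$ with a known symmetric function $D:\mathcal A^2\to[0,1]$ that vanishes on the diagonal. An *$r$-mesh* is a subset that contains, for each arm $x$, an arm $x^\circ$ with $D(y,x)\le D(y,x^\circ)+r$ for all $y$. For a metric, this is just an $r$-cover. All our spaces have *finite covering dimension*: for some $d$, they have $r$-meshes of size $O(r^{-d})$.

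Pulling $x$ gives an independent Bernoulli reward with mean $\mu(x)$. Rewards in $[0,1]$ reduce to this case by randomized rounding. Write $\mu^\star=\max\mu$, $\Delta_x=\mu^\star-\mu(x)$ and $R(T)=\sum_{t\le T}\Delta_{x_t}$. We always assume that some optimal arm $x^\star$ satisfies
$$\Delta_x\le D(x,x^\star)\quad\text{for all }x.\tag{1}$$
The classical problem imposes both of the following conditions.

- **(T)** $D$ satisfies the triangle inequality.
- **(L)** $|\mu(x)-\mu(y)|\le D(x,y)$ for all $x,y$.

The regret bound for Zooming needs neither (Kleinberg et al., 2019, Theorem 1.4).

**Definition 1.** *Let $X_r=\{x:\Delta_x\le r\}$, and let $\mathcal N(Y,r)$ be the largest number of points of $Y$ with pairwise distances greater than $r$. For $\kappa>1$, the class $\mathcal F_\kappa(z,C)$ consists of the instances with*
$$\mathcal N(X_{\kappa r},r)\le Cr^{-z}\quad\text{for all }0<r\le1.$$

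Zhu & Huang (2025) pack $X_{16r}$ at scale $r/2$, so their $\kappa$ is at least $16$. In a doubling space, changing $\kappa$ changes only $C$.

An algorithm with $S$ bits keeps a state in $\{0,1\}^S$ between pulls. It chooses an arm from the state, and updates the state using the arm and the reward. Its program may depend on $(\mathcal A,D)$ and $T$, so a precomputed hierarchy of arms is part of the program. Our algorithms pay for all counters and for any randomness that they retain. Our lower bound also allows a free clock and a free read-only random tape. Hidden constants may depend on $\kappa$, $z$ and the covering bound.

### 1.2 Main Results

**Space upper bounds.** Our first result removes the doubling assumption.

**Theorem 1.** *Let $\kappa>4$ and assume (T) or (L). There is an algorithm with $O(\log T)$ bits that does not know $z$ or $C$ and, on every instance in $\mathcal F_\kappa(z,C)$, satisfies*
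$$\mathbb E[R(T)]=O\Big(T^{\frac{z+1}{z+2}}\,(C\log^6T)^{\frac1{z+2}}\Big).$$

For the remaining cases, we retune the Zooming algorithm and count its records.

**Theorem 2.** *Fix $\kappa>1$, $z>0$ and $C$, and assume only (1). Then $O(T^{\frac z{z+2}}\log T)$ bits suffice for expected regret $\widetilde O(T^{\frac{z+1}{z+2}})$ on $\mathcal F_\kappa(z,C)$.*

**Space lower bounds.** Our main result is that these records can be indispensable.

**Theorem 3.** *For every $z>0$ and $\kappa>1$ there are an arm space of finite covering dimension and a constant $c>0$ with the following property. Whenever $1\le S\le cT^{\frac z{z+2}}$, every algorithm with $S$ bits has*
$$\mathbb E[R(T)]\ge c\,T^{\frac{z+1}{z+2}}\left(\frac{T^{z/(z+2)}}S\right)^{\frac1{13(z+2)}}$$
*on some instance in $\mathcal F_\kappa(z,45)$. If $\kappa\le1.3$, the space is a compact metric space and the instance satisfies (L).*

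Regret $\widetilde O(T^{\frac{z+1}{z+2}})$ therefore requires $S\ge T^{\frac z{z+2}}/\operatorname{polylog}T$ on this space. For $z>0$, the memory needed for the zooming rate, in the worst case over arm spaces, is as follows.

| Assumptions | Slack | Bits |
|---|---|---|
| (T) or (L) | $\kappa>4$ | $O(\log T)$ |
| (T) and (L) | $1<\kappa\le1.3$ | $\widetilde\Theta(T^{z/(z+2)})$ |
| only (1) | any $\kappa>1$ | $\widetilde\Theta(T^{z/(z+2)})$ |

### 1.3 Other Related Work

**Bandits with limited memory.** Finite-armed stochastic bandits need only a constant number of words (Liau et al., 2018). Log-Li has a counterpart for dueling feedback on the cube (Sharma et al., 2026). Polynomial memory lower bounds are known when access to the arms is restricted, either by a stream (Agarwal et al., 2022) or by batches (Huang et al., 2026). The closest result is the memory–batch tradeoff of Lyu & Huang (2026) on $[0,1]^d$, whose memory penalty disappears under full adaptivity. Theorem 3 lets the learner pull any arm at any time.

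**Hierarchies of arms.** HOO (Bubeck et al., 2011) takes a tree of cells as input. For general metrics, Podimata & Slivkins (2021) use a directed acyclic graph and check which of its nodes are already active. Our forest follows the doubling of scales in hierarchical clustering and cover trees (Dasgupta & Long, 2005; Beygelzimer et al., 2006), with an added load-balancing property. We search it using the iterative deepening of Log-Li and an optimistic threshold as in IDA\* (Korf, 1985).

**Time–space tradeoffs.** Cutting a computation into segments and taking a union bound over their starting states is the method of Borodin & Cook (1982). Beame (1991) used it to show that listing the unique elements of an array needs much time or much space. Our instance hides the optimal arm so that the learner must solve a noisy problem of this kind.

## 2 ALGORITHM

We may assume (T). If only (L) holds, replace $D$ by its shortest-path pseudometric. This preserves (L), and does not increase packing or covering numbers.

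Without doubling, a node of a hierarchy can have polynomially many children. We choose parents at random so that each arm has few children in expectation.

**Lemma 1.** *Let $G$ be a graph with at most $n$ vertices. Put $J=\lceil\log_2n\rceil$ and $\Lambda=2+2(J+1)\ln n$. There is a random map $\pi$, sending each vertex to itself or to a neighbor, such that for every vertex $y$ and vertex set $Y$,*
$$\mathbb E|\pi^{-1}(y)|\le\Lambda,\qquad\mathbb E|Y\cap\operatorname{im}\pi|\le\Lambda\,\alpha(Y).$$
*Here $\alpha(Y)$ is the independence number of $G[Y]$.*

*Proof.* Start with $U$ equal to the vertex set, and run stages $k=2^J,2^{J-1},\dots,1$. In stage $k$, take an edge-maximal subgraph $F$ of $G[U]$ with maximum degree at most $k$. Call a vertex *full* if its degree in $F$ is $k$. Mark each vertex of $U$ independently with probability $\min\{1,(\ln n)/k\}$. Map each full vertex to a marked $F$-neighbor, or to itself if there is none. Then remove the full vertices from $U$.

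By maximality, $F$ contains every edge between the remaining vertices. Hence $G[U]$ has maximum degree below $k$ after stage $k$, and below $2k$ before it. After the last stage $U$ is independent, and we map its vertices to themselves.

In stage $k$, a vertex receives at most $k$ other vertices, and only if it is marked. This proves the first bound.

At the start of stage $k$ we have $|Y\cap U|\le2k\,\alpha(Y)$, so the stage marks at most $2\alpha(Y)\ln n$ vertices of $Y$ in expectation. A full vertex has no marked $F$-neighbor with probability at most $1/n$, which contributes at most $|Y|/n\le\alpha(Y)$ in total. The final set $U$ contributes at most $\alpha(Y)$. Summing proves the second bound. □

Let $r_h=2^{-h}$ and $H=\lceil\log_2T\rceil$. Let $P_H$ be a maximal set of arms with pairwise distances greater than $r_H$. Its size $n$ is polynomial in $T$, so $\Lambda=O(\log^2T)$.

**Lemma 2.** *There is a distribution on at most $nH+2$ forests, whose nodes are pairs $(h,y)$ of a depth and an arm of $P_H$, with the following properties.*

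*(a) A node of depth $h\ge1$ is within $r_{h-1}$ of its parent. For every arm $x$, there is a path $y_0,\dots,y_H$ from a root with $D(y_h,x)\le2r_h$ for all $h$.*

*(b) The expected number of roots is at most $\Lambda$. For $Y\subseteq\mathcal A$ and $h\ge1$, the expected number of nodes of depth $h$ whose parent lies in $Y$ is at most $\Lambda^2\mathcal N(Y,r_h)$.*

*Proof.* For $h=H-1,\dots,0$, apply Lemma 1 to the graph on $P_{h+1}$ that joins arms at distance at most $r_h$. Use the resulting map as the parent map, and let $P_h$ be its image. For (a), take the ancestors of a point of $P_H$ within $r_H$ of $x$, and note that $r_H+\sum_{i=h}^{H-1}r_i\le2r_h$.

The second bound of Lemma 1 gives $\mathbb E|P_h\cap Y|\le\Lambda\mathcal N(Y,r_h)$ for $h<H$, and this is immediate for $h=H$. Since $\mathcal N(\mathcal A,1)=1$, this bounds the number of roots. Given $P_h$, each arm of $P_h\cap Y$ has at most $\Lambda$ children in $P_h$ in expectation. This proves (b).

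Finally, (b) depends only on the mean of a vector with $nH+1$ coordinates: the number of roots, and the number of children of each pair $(h,y)$ with $h<H$. By Carathéodory's theorem, a distribution on $nH+2$ of the forests has the same mean. □

Fix a power of two $\eta\le1$ with $4+6\eta\le\kappa$. Put $\varepsilon_h=\eta r_h$ and $n_h=\lceil\varepsilon_h^{-2}\ln(2T)\rceil$.

**Algorithm 1: Search$(m,\tau)$.** Traverse the forest depth first. On visiting a node $(h,y)$:

1. For stages $i=0,\dots,h$, pull $y$ exactly $n_i$ times and let $\hat\mu$ be the average reward of this stage. If $\hat\mu+\varepsilon_i+6r_h<\tau$, then *abort*: skip this node and all its remaining siblings.
2. If the last average satisfies $\hat\mu+\varepsilon_h+2r_h\ge\tau$, the node *passes*. Otherwise skip its subtree.
3. If the node passes, return success when $h=m$, and visit its children when $h<m$.

Return failure if the traversal ends.

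**Algorithm 2: Main loop.** Draw a forest from Lemma 2, and set $\theta=1$ and $m=0$. Until time runs out, call Search$(m,\theta-\varepsilon_m)$. On success, increase $m$ by one. On failure, decrease $\theta$ by $\varepsilon_m$.

## 3 SPACE AND REGRET ANALYSIS

### 3.1 Space Analysis

**Lemma 3.** *Algorithms 1 and 2 use $O(\log T)$ bits.*

*Proof.* Since $n_H>T$, we always have $m\le H$. A search with $\tau\le0$ cannot fail, so $\theta$ is a multiple of $\varepsilon_H$ in $[0,1]$. The state consists of the index of the forest, $m$, $\theta$, the current node and stage, a pull counter and a reward sum. Each takes polynomially many values. No stack is needed, because the forest, the current node and its outcome determine the next node. □

### 3.2 Regret Analysis

Let $\mathcal E$ be the event that every completed stage $i$ has an average within $\varepsilon_i$ of its mean. Hoeffding's inequality and a union bound over at most $T$ stages give $\mathbb P(\mathcal E)\ge1-1/T$.

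**Lemma 4.** *Under $\mathcal E$, the following hold.*

*(a) At all times, $\theta\ge\mu^\star$.*

*(b) A node of depth $h$ passes only if its arm lies in $X_{\kappa r_{h+1}}$.*

*(c) Search is called $O(\log T)$ times.*

*(d) Every pull in a stage $i$ has gap at most $18r_i$.*

*Proof.* Suppose $\tau\le\mu^\star$, and take the path $(y_h)$ of Lemma 2(a) for $x^\star$. Roots never abort. For $h\ge1$, all children of $y_{h-1}$ are within $3r_{h-1}=6r_h$ of $x^\star$, so none aborts, by (1). Also, each $y_h$ passes when visited. The search therefore cannot fail, which proves (a).

If $(h,y)$ passes, then $\varepsilon_m\le\varepsilon_h$ gives
$$\theta-\mu(y)\le2r_h+3\varepsilon_h=(4+6\eta)r_{h+1}.$$
With (a), this proves (b). Taking $h=m$ shows that $\theta-\mu^\star\le10r_{m+1}$ when depth $m+1$ begins. Initially $\theta-\mu^\star\le r_0$. Hence each value of $m$ sees at most $10/\eta$ failures, which proves (c).

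If a node finishes stage $i$ without aborting, then $\Delta_y\le6r_h+3\varepsilon_i\le18r_{i+1}$. This proves (d), which is trivial for stage $0$. □

*Proof of Theorem 1.* Fix $b\in\{0,\dots,H\}$ and work under $\mathcal E$. By Lemma 4(d), stages $0,\dots,i$ of one visit cost $O(r_i^{-1}\log T)$ regret.

Let $Z_0$ be the number of roots. For $h\ge1$, let $Z_h$ be the number of nodes of depth $h$ with a parent in $X_{\kappa r_h}$. Each search visits at most $Z_h$ nodes of depth $h$, and Lemma 2 gives $\mathbb EZ_h\le\Lambda^2Cr_h^{-z}$. So the visits of depth at most $b$ contribute expected regret
$$O(\log T)\sum_{h\le b}\Lambda^2Cr_h^{-z-1}\log T=O\big(Cr_b^{-z-1}\log^6T\big).$$

A deeper visit either completes its stages, or is the last visit to a child following a completed visit to its parent. In both cases we charge it to a visit with at least $n_b$ pulls, and each visit is charged at most twice. There are thus at most $2T/n_b$ deeper visits. Their stages $0,\dots,b$ cost $O(r_bT)$ in total, and their later stages cost $O(r_b)$ per pull. Therefore
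$$\mathbb E[R(T)]\le O\big(Cr_b^{-z-1}\log^6T+r_bT\big)+1.$$
Choose $r_b$ within a factor of two of $(C\log^6T/T)^{1/(z+2)}$. If this quantity exceeds one, the theorem is trivial. □

### 3.3 Zooming with Any Slack

*Proof of Theorem 2.* We follow Kleinberg et al. (2008), with covering radii much larger than the confidence widths. Choose $0<\eta\le1/2$ with $(1+\eta)^2(1+3\eta)\le\kappa$. Take a $1/T$-mesh of size $n=\operatorname{poly}(T)$, and put $\ell=\ln(2nT)$.

An active arm $x$ with $N$ pulls has radius $\rho(x)=\eta^{-1}\sqrt{\ell/N}$, which is infinite for $N=0$. It covers the arms within distance $\rho(x)$. At each step, activate an uncovered mesh arm if there is one. Then pull the active arm with the largest index $\hat\mu(x)+(1+2\eta)\rho(x)$.

With probability at least $1-1/T$, we always have $|\hat\mu(x)-\mu(x)|\le\eta\rho(x)$. Assume this. An arm $y$ covering the mesh point of $x^\star$ has $\Delta_y\le\rho(y)+1/T\le(1+\eta)\rho(y)$, so its index is at least $\mu^\star$. The chosen arm thus has $\Delta_x\le(1+3\eta)\rho(x)$ before its pull. If $N\ge1/\eta$, the pull divides its radius by at most $1+\eta$. Otherwise its new radius is at least one. So the final radii satisfy
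$$\Delta_x\le(1+\eta)(1+3\eta)\rho(x),\qquad D(x,y)>\min\{\rho(x),\rho(y)\}$$
for distinct active arms. The second inequality comes from the activation rule.

At most one final radius is at least one. For $s\le1$, at most $Cs^{-z}$ final radii lie in $[s,(1+\eta)s)$. Put $\varepsilon=T^{-1/(z+2)}$. Summing over geometric values of $s$, the arms of radius at least $\varepsilon$ number $O(C\varepsilon^{-z})$ and cost $O(C\ell\varepsilon^{-z-1})$ regret. Every other active arm has gap $O(\varepsilon)$ and at least $\varepsilon^{-2}$ pulls, so there are at most $T\varepsilon^2=\varepsilon^{-z}$ of them.

This gives the regret bound. Each record takes $O(\log T)$ bits, and capping their number at the bound just proved makes the space bound hold surely. □

## 4 SPACE LOWER BOUND

We build many small regions, each of which can be reached through many *links*. Rewards indicate which links are live. A popular region has about $W$ live links, while a rare region has about one. The optimal arm is hidden in a rare region. We show that an algorithm with small memory directs only an $O(1/W)$ fraction of its effort to useful work on rare regions.

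### 4.1 Hard Case

Let $q=\max\{\kappa,1.3\}$. The space has one finite *piece* for each pair $(W,L)$ of powers of two with $W\ge2^{12}$ and $L\ge W^{12}$. The parameters of this piece are
$$V=W^6,\quad K=V^2,\quad B=WV,\quad M=\frac LV,\quad g=\frac M{2^{11}W^5},\quad r=\frac{L^{-1/z}}{4q^4},\quad\delta=q^3r.$$
There are $M$ *regions*, each owning $K$ links. We partition these $MK=LV$ links into $L$ *bundles* of size $V$.

**Lemma 5.** *The partition can be chosen so that, for every set of $L/(8W)$ bundles, fewer than $g$ regions have $K/W$ or more links in these bundles.*

*Proof.* Put $u=L/(8W)$ and choose the partition uniformly. Any $t$ given links all fall into $u$ given bundles with probability at most $(8W)^{-t}$. Since $\binom Mg\le2^M\le e^u$, the failure probability is at most
$$\binom Lu\binom Mg\left[\binom K{K/W}(8W)^{-K/W}\right]^g\le(8eW)^u\,e^u\,(e/8)^{gK/W}.$$
We have $gK/W=uW/256$ and $e/8<1/e$. The bound is less than one because $\ln(8eW)+1<W/256$ for $W\ge2^{12}$. □

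**The space.** The arms of the piece are the pairs $(e,b)$, where $e$ is a link and $b\in[B]$. For a region $j$, the *block* $(j,b)$ consists of the $K$ arms $(e,b)$ with $e$ owned by $j$. The distance between distinct arms is given by the first case that applies:
$$D=\begin{cases}r&\text{if they lie in the same block,}\\ qr&\text{if they have the same link,}\\ q^2r&\text{if their links lie in the same bundle,}\\ q^3r&\text{otherwise.}\end{cases}$$
Add one more piece, a single point $o$ of scale $r=0$. Arms in different pieces, of scales $r$ and $r'$, are at distance $q^4\max\{r,r'\}\le1/4$.

**The instances.** Fix a piece other than $\{o\}$. Independently, each region is *popular* with probability $1/W$, *rare* with probability $1/W$, and *empty* otherwise. Given these types, each link is independently *live* with probability $W/K$, $1/K$ or $0$, respectively. A bundle is live if it contains a live link. Let $\omega$ denote all these choices.

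The *reference instance* has means $1/2-f_\omega$. Inside the piece,
$$f_\omega(e,b)=\begin{cases}qr&\text{if }e\text{ is live,}\\ q^2r&\text{if }e\text{ is not live but its bundle is,}\\ q^3r&\text{otherwise.}\end{cases}$$
Outside the piece, $f_\omega$ is the distance to the piece.

Let $\mathcal R$ be the set of rare regions that own a live link. Let $\mathcal G$ be the event that
$$V\cdot\#\{\text{live links}\}+B\cdot\#\{\text{nonempty regions}\}\le40L\qquad\text{and}\qquad|\mathcal R|\ge\frac M{4W}.$$
The first quantity has mean at most $4L$, and $|\mathcal R|$ is binomial with mean at least $M/(2W)$. The inequalities of Markov and Chebyshev give $\mathbb P(\mathcal G)\ge3/4$.

To draw a *hard instance*, draw $\omega$ conditioned on $\mathcal G$, and choose a block $(j^\star,b^\star)$ uniformly from $\mathcal R\times[B]$. Let $x^\star$ be an arm of this block whose link is live. Set $\Delta_{x^\star}=0$, set $\Delta=r$ on the rest of the block, and set $\Delta=f_\omega$ elsewhere. The means are $\mu=1/2-\Delta$.

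**Lemma 6.** *The space has finite covering dimension. Every hard instance satisfies (1) and belongs to $\mathcal F_\kappa(z,45)$. If $q=1.3$, the space is a compact metric space and every hard instance satisfies (L).*

*Proof.* Fix $\rho\in(0,1]$, and call a piece *large* if its scale $r'$ has $q^4r'>\rho$. A large piece has parameter $L'<\rho^{-z}$ and at most $(L')^3$ arms. There are at most $(\log_2\rho^{-z})^2\le2\rho^{-z}$ large pieces. Together with $o$, they form a $\rho$-mesh of size $O(\rho^{-4z})$.

The link and the bundle of $x^\star$ are live. Comparing the definitions of $D$ and $\Delta$ case by case gives (1).

Next we cover $X_{\kappa\rho}\subseteq X_{q\rho}$ by sets of diameter at most $\rho$. If $\rho\ge q^3r$, the chosen piece needs one set. Otherwise $L\le\rho^{-z}$, and we treat each gap value that occurs in $X_{q\rho}$ as follows.

- Arms of gap $q^3r$ are covered by the $L$ bundles, of diameter at most $q^2r\le\rho$.
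- Arms of gap $q^2r$ are covered by the links in live bundles, of diameter $qr\le\rho$.
- Arms of gap $qr$ are covered by the blocks of nonempty regions, of diameter $r\le\rho$.
- The block of $x^\star$ is covered by $K\le L$ single points.

Under $\mathcal G$, this uses at most $42L$ sets. Any other piece that meets $X_{q\rho}$ has $q^4r'\le q\rho$, so its diameter is at most $\rho$. All pieces that are not large fit into one set together. The total is at most $45\rho^{-z}$, and this bounds $\mathcal N(X_{\kappa\rho},\rho)$.

Now let $q=1.3$, so that $q^3\le1+q$. Inside a piece, two steps of length $r$ stay in one block. Any other two nonzero steps have total length at least $(1+q)r\ge q^3r$. In a triangle that meets several pieces, the two longest sides are equal. This proves (T). The pieces are finite and converge to $o$, so the space is compact.

For (L), take two arms of the chosen piece other than $x^\star$. If they share a block, their gaps differ by at most $(q^3-q)r\le r$. Otherwise their gaps differ by at most $(q^3-1)r\le qr$. Pairs containing $x^\star$ are covered by (1). An arm $y$ outside the piece has $\Delta_y=D(y,x^\star)$, which is its distance to every arm of the piece and exceeds every gap there. Two outside arms satisfy (L) by (T). □

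Since this proof gives covers by sets of small diameter, taking $\kappa=16$ also yields zooming dimension at most $z$ in the original sense of Kleinberg et al. (2019).

### 4.2 Proof of Theorem 3

The hard distribution does not depend on the algorithm. We may therefore fix the random tape and treat the algorithm as deterministic, with rules that may depend on time. We will use Pinsker's inequality and the bound
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p')\big)\le\tfrac{16}3(p-p')^2\qquad\text{for }p,p'\in[\tfrac14,\tfrac34].\tag{2}$$

Put $t_0=\lceil1/(64\delta^2)\rceil$, which is about the number of pulls needed to test one block. For a time interval $I$, let $N_j(I)$ count the pulls in region $j$ during $I$. Define the *progress*
$$\Phi(I)=\sum_{j\text{ rare}}\min\Big\{1,\frac{N_j(I)}{Bt_0}\Big\}.$$
The next lemma bounds the progress in a short interval, whatever was stored before it.

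**Lemma 7.** *Let $k=\lfloor(256W\delta)^{-2}\rfloor$ and $t_1=(k+1)L/(16W)$. Run an algorithm with $S$ bits on the reference instance, with $\omega$ unconditioned. For every fixed interval $I$ of length at most $t_1$,*
$$\mathbb E\,\Phi(I)\le S+3g+\frac{32|I|}{WBt_0}.$$

*Proof.* **Step 1: from noisy pulls to exact queries.** Give each bundle and each link a coin, with respective means
$$\tfrac12-\delta+2(q^3-q^2)r\,\mathbf 1[\text{bundle live}],\qquad\tfrac12-\delta+2(q^2-q)r\,\mathbf 1[\text{link live}].$$
A pull of $(e,b)$ is simulated exactly by choosing fairly between the coin of $e$ and the coin of its bundle, and tossing the chosen coin. Pulls outside the piece do not depend on $\omega$.

Each coin has two possible means, which lie in $[1/4,3/4]$ and differ by at most $2\delta$. Let $Q_0,Q_1$ be the corresponding laws of its first $k$ tosses in $I$. By (2), their total variation distance is at most $4\delta\sqrt k\le\lambda$, where $\lambda=1/(64W)$. So there are laws $Q,Q_0',Q_1'$ with
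$$Q_i=(1-\lambda)Q+\lambda Q_i'\qquad(i=0,1).$$
Call each coin *leaky* independently with probability $\lambda$. Draw its first $k$ tosses from the appropriate $Q_i'$ if it is leaky, and from $Q$ otherwise.

Let $\xi$ contain the leak indicators, samples from all three laws for every coin, and uniform variables for all remaining randomness in $I$. It is independent of $\omega$ and of the past.

Fix $\xi$ and a starting state $\sigma$. The run on $I$ is now a deterministic decision tree that *reads* whether links are live, as follows.

- To toss a leaky link coin, it reads that link.
- To toss a leaky bundle coin, or any coin for the $(k+1)$-st time, it reads all links of the corresponding bundle.

No other information about $\omega$ is needed.

**Step 2: few regions are read heavily.** At a leaf of the tree, call a region *heavy* if more than $2K/W$ of its links have been read. Suppose at most $L/(16W)$ bundle coins are leaky. Then at most
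$$\frac L{16W}+\frac{t_1}{k+1}=\frac L{8W}$$
bundles are read. By Lemma 5, the number of heavy regions is at most
$$A(\xi)=g+\#\{\text{regions with at least }K/W\text{ leaky link coins}\}.$$
If more bundle coins are leaky, put $A(\xi)=M$. The bound $\mathbb P(\mathrm{Bin}(N,p)\ge t)\le(eNp/t)^t$ gives
$$\mathbb EA(\xi)\le g+M(e/64)^{K/W}+M(e/4)^{L/(16W)}\le3g,$$
since both exponents are at least $W^{11}/16$.

**Step 3: the other regions are unlikely to be rare.** Reaching a given leaf is the event that certain links have certain statuses. The types of the regions therefore remain independent given the leaf.

Consider a region with $t\le2K/W$ links read, of which $a$ are live. If $a=0$, comparison with the empty type shows that it is rare with probability at most $\frac{1/W}{1-2/W}\le2/W$. If $a\ge1$, comparison with the popular type bounds this probability by
$$\frac{K^{-a}(1-1/K)^{t-a}}{(W/K)^a(1-W/K)^{t-a}}\le\frac1W\Big(1-\frac WK\Big)^{-2K/W}\le\frac{16}W.$$

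The weights $w_j=\min\{1,N_j(I)/(Bt_0)\}$ are determined by the leaf, and their sum is at most $|I|/(Bt_0)$. Let $\Phi_\sigma$ be the progress of the run from $\sigma$. Using $e^w-1\le2w$ on $[0,1]$,
$$\mathbb E\big[e^{\Phi_\sigma}\mid\xi,\text{leaf}\big]\le e^{A(\xi)}\prod_j\Big(1+\frac{32w_j}W\Big)\le\exp\Big(A(\xi)+\frac{32|I|}{WBt_0}\Big).$$

**Step 4: the starting state.** The actual starting state depends on $\omega$, but it has only $2^S$ possible values. By Jensen's inequality,
$$\mathbb E[\Phi(I)\mid\xi]\le\mathbb E\big[\max_\sigma\Phi_\sigma\mid\xi\big]\le\ln\sum_\sigma\mathbb E\big[e^{\Phi_\sigma}\mid\xi\big]\le S+A(\xi)+\frac{32|I|}{WBt_0}.$$
Averaging over $\xi$ completes the proof. □

**Lemma 8.** *Suppose $S\le L/W^{12}$ and $1\le T\delta^2\le2^{-17}WL$. Then every algorithm with $S$ bits has expected regret at least $rT/4$ on a random hard instance.*

*Proof.* We have $S\le g$ and $t_1\ge L/(2^{20}W^3\delta^2)$. So the horizon splits into at most $8W^4$ intervals of length at most $t_1$. Progress is subadditive over intervals. On the reference instance, Lemma 7 gives
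$$\mathbb E\,\Phi([T])\le32W^4g+\frac{2^{11}T\delta^2}{WB}\le\frac M{64W}+\frac M{64W}=\frac M{32W}.$$

Let $\mathcal H$ be the event that the block $(j^\star,b^\star)$ receives at least $t_0$ pulls. In a region $j$, the fraction of blocks with that many pulls is at most $\min\{1,N_j([T])/(Bt_0)\}$. Given $\omega$, the reference run is independent of $(j^\star,b^\star)$. Hence
$$\mathbb P_{\rm ref}(\mathcal H\mid\mathcal G)\le\mathbb E\Big[\frac{\Phi([T])}{|\mathcal R|}\,\Big|\,\mathcal G\Big]\le\frac43\cdot\frac{4W}M\cdot\frac M{32W}=\frac16.$$

Now fix $\omega$ and the block. The hard and reference instances differ only on this block, and by at most $\delta$. Stop both runs at time $T$, or just before they observe the $t_0$-th reward from the block. The stopped history determines $\mathcal H$. By (2) and the chain rule, the divergence between the stopped histories is at most $\frac{16}3(t_0-1)\delta^2\le\frac1{12}$. Their total variation distance is thus at most $1/4$.

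It follows that $\mathcal H$ has probability at most $1/2$ on a random hard instance. When $\mathcal H$ fails, at least $T-(t_0-1)\ge T/2$ pulls lie outside the block, and each has gap at least $r$. □

*Proof of Theorem 3.* Put $\Gamma=T^{z/(z+2)}/S\ge1/c$. Let $W$ be the largest power of two with $W^{13}\le\Gamma$. For small $c$, we have $W\ge2^{12}$. Let $L$ be the smallest power of two with
$$L\ge(2^{13}T/W)^{z/(z+2)}.$$
Then $L\ge\Gamma S/W\ge W^{12}S$, so $(W,L)$ indexes a piece and $S\le L/W^{12}$. Moreover,
$$T\delta^2\le\tfrac1{16}TL^{-2/z}\le2^{-17}WL.$$
Minimality of $L$ gives $r\ge c'(W/T)^{1/(z+2)}$, where $c'>0$ depends only on $z$ and $q$. In particular, $T\delta^2\ge(c')^2\Gamma\ge1$ for small $c$. By Lemma 8, some hard instance has expected regret at least
$$\frac{rT}4\ge\frac{c'}4\,T^{\frac{z+1}{z+2}}\,W^{\frac1{z+2}}.$$
Since $W\ge\Gamma^{1/13}/2$, this is the stated bound. Lemma 6 gives the remaining claims. □

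## 5 CONCLUSIONS

With the zooming dimension as defined by Zhu & Huang (2025), logarithmic memory suffices on every metric space of finite covering dimension. The Zooming algorithm also succeeds with much less slack, and without either the triangle inequality or a global Lipschitz condition. In both of these settings, its memory of $\widetilde O(T^{z/(z+2)})$ bits is optimal up to logarithmic factors.

Two questions remain open. We have not determined the memory needed on metric spaces when $1.3<\kappa\le4$. We also do not know the exact regret below the memory threshold, as the exponent in Theorem 3 is not optimized.
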